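# Surjective Mappings under the Concavity Condition for Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We study mappings $A$ from a bounded open convex subset $\Omega$ of a Banach space into the dual space such that $x\mapsto\langle Ax,y-x\rangle$ is concave for every $y\in\Omega$. This is the concavity hypothesis of Chen, Song, and Wang in the case $\eta(y,x)=y-x$. We ask which sets $\Omega$ carry a surjective mapping of this kind. A reflexive space contains such a set if and only if it is isomorphic to a Hilbert space. In $\mathbb R^n$ every $\Omega$ has the property when $n\le3$, but this fails for $n\ge2\cdot10^5$. In every finite dimension, strongly convex sets of class $C^{1,1}$ have the property. The exponent is sharp: for each $\beta<1$ and all sufficiently large $n$, there is a strongly convex set of class $C^{1,\beta}$ on which every such mapping stays bounded along some segment ending at the boundary.

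## 1. Introduction

Let $E$ be a real Banach space, $E^*$ its dual, and $K\subset E$ a bounded closed convex set. Given $\Theta:K\times K\to\mathbb R$, $A:K\to E^*$, $\eta:K\times K\to E$, and a convex function $f$, the mixed equilibrium problem of Chen, Song, and Wang [1] asks for $x\in K$ with
$$\Theta(x,y)+\langle Ax,\eta(y,x)\rangle+f(y)-f(x)\ge0,\quad\forall y\in K.\tag{1}$$
There $A$ is relaxed $\eta$-$\alpha$-monotone in the sense of Fang and Huang [2]. The model case is $\eta(y,x)=y-x$ with $A$ *$p$-monotone*, that is, $\langle Ax-Ay,x-y\rangle\ge\kappa\|x-y\|^p$ for some $\kappa>0$ and $p>1$.

The resolvent lemma and the convergence theorem of [1] also assume condition (v): the function $x\mapsto\langle Ax,\eta(y,x)\rangle$ is concave for every $y\in K$. Throughout this paper $\eta(y,x)=y-x$, and $\Omega$ is a nonempty bounded open convex set, playing the role of the interior of $K$. We write $\mathcal V(\Omega)$ for the class of all $A:\Omega\to E^*$ such that
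$$h_y(x):=\langle Ax,x-y\rangle\ \text{ is convex in }x\in\Omega\text{ for every }y\in\Omega.\tag{2}$$
No continuity or monotonicity is assumed, and $A$ need not be a gradient.

Unlike monotonicity, (2) is not a local condition. It restricts $A$ near each point in a way that depends on the whole of $\Omega$. It is therefore natural to ask whether such a mapping can enforce the constraint by itself. If $\Theta=0$ and $f=-x^*$ with $x^*\in E^*$, an interior point solves (1) exactly when $Ax=x^*$. We call $\Omega$ *admissible* if some $A\in\mathcal V(\Omega)$ maps $\Omega$ onto $E^*$, so that all these problems have interior solutions. In a reflexive space, $A$ is onto if and only if it is maximal monotone (Lemma 7). Our question is: *is every $\Omega$ admissible?*

*Example 1.* (i) Let $\Omega=\{\ell_1>0,\dots,\ell_k>0\}\subset\mathbb R^n$ be a polytope, with each $\ell_j$ affine. For $Ax=-\sum_j\nabla\ell_j/\ell_j(x)$ we have $h_y(x)=\sum_j\ell_j(y)/\ell_j(x)-k$.

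(ii) Let $\Omega$ be the open unit ball of a Hilbert space. For $Ax=x/(1-\|x\|^2)$ we have
$$2h_y(x)=\frac{\|x-y\|^2+1-\|y\|^2}{1-\|x\|^2}-1.$$

In both cases $h_y$ is convex and tends to infinity at the boundary. Hence both sets are admissible, by Lemma 7.

Related conditions have been studied for gradients. Bauschke and Borwein [3] investigated separately convex Bregman distances; the gradients of their generating functions satisfy (2). Güler [4], Nesterov and Tunçel [5], and recently Dahl et al. [6] studied logarithmically homogeneous barriers with *negative curvature*, whose gradients also satisfy (2). Güler's results imply that bounded open sections of hyperbolicity cones are admissible, which includes Example 1 in finite dimensions. We are not aware of earlier work on the question for the class $\mathcal V(\Omega)$.

In this paper we prove the following.

- A reflexive space contains an admissible set if and only if it is isomorphic to a Hilbert space (Theorem 8).
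- Every $\Omega\subset\mathbb R^n$ with $n\le3$ is admissible (Theorem 9).
- For every $n$, every strongly convex $\Omega\subset\mathbb R^n$ of class $C^{1,1}$ is admissible (Theorem 10).
- For every $\beta\in(0,1)$ and all sufficiently large $n$, some strongly convex $\Omega\subset\mathbb R^n$ of class $C^{1,\beta}$ is not admissible (Theorem 12).

The last statement is the main result. It excludes blow-up along the whole boundary at any rate, however slow. Its proof rests on the fact that the symmetric part of $A'$ changes little along directions in which it is small. A high-dimensional cube always offers such a direction, and a self-similar boundary lets us use this at every scale.

## 2. Preliminaries

For $x\in\Omega$ and $u\in E$, put
$$\pi_x(u)=\inf\{s>0:x+u/s\in\Omega\},\qquad |u|_x=\max\{\pi_x(u),\pi_x(-u)\}.$$
Thus $x+u\in\Omega$ if and only if $\pi_x(u)<1$. In $\mathbb R^n$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the maximum norm. The letters $c,C$ denote positive constants that may change from line to line.

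A function $\rho$ is *strongly convex* on a convex subset of $\mathbb R^n$ if $\rho-c|\cdot|^2$ is convex there for some $c>0$. Let $0<\beta\le1$. We call $\Omega\subset\mathbb R^n$ *strongly convex of class $C^{1,\beta}$* if $\Omega=\{\rho<0\}$ for some $\rho:\mathbb R^n\to\mathbb R$ which, on every ball, is strongly convex and has a $\beta$-Hölder gradient.

We use three known results.

**Lemma 2** (see [7, 8]). *A monotone operator on a Banach space is locally bounded at interior points of its domain. A maximal monotone operator with bounded domain in a reflexive space is surjective.*

**Lemma 3** (Stegall's variational principle; see [9, Chapter 5]). *Let $E$ be reflexive. Let $h:E\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and bounded below, with bounded effective domain. Then, for some $x^*\in E^*$, the function $h-x^*$ has a minimizer to which every minimizing sequence converges in norm.*

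**Lemma 4** (regularized maximum; see [10, Chapter I, Section 5]). *For $\varepsilon>0$ there is a symmetric smooth convex function $M_\varepsilon:\mathbb R^k\to\mathbb R$, with bounded second derivatives, such that*

1. *its partial derivatives are nonnegative and have sum $1$;*
2. $\max_i a_i\le M_\varepsilon(a)\le\max_i a_i+\varepsilon$;
3. *$M_\varepsilon(a)=a_i$ whenever $a_i\ge a_j+2\varepsilon$ for all $j\ne i$.*

One obtains $M_\varepsilon$ by convolving the maximum, in each variable, with an even mollifier supported in $[-\varepsilon,\varepsilon]$.

## 3. Main Results

We begin with the regularity forced by (2).

**Lemma 5.** *Let $\Omega\subset\mathbb R^n$ and $A\in\mathcal V(\Omega)$. Then $A$ is differentiable, $A'$ is locally Lipschitz, and $q_x(u):=\langle A'(x)u,u\rangle\ge0$. For almost every $x\in\Omega$,*
$$\langle A''(x)[u,u],y-x\rangle\le2q_x(u),\quad\forall u\in\mathbb R^n,\ y\in\overline\Omega.\tag{3}$$

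*Proof.* Since $\langle Ax,y-y'\rangle=h_{y'}(x)-h_y(x)$, each component of $A$ is a difference of convex functions. Hence $A$ is locally Lipschitz and its second distributional derivatives are Radon measures. For fixed $u$ and $y\in\Omega$,
$$0\le\partial_u^2h_y=2\langle\partial_uA,u\rangle+\langle\partial_u^2A,x-y\rangle.\tag{4}$$

Write the singular part of $\partial_u^2A$ as $\vartheta\mu$, with $\mu\ge0$ and $|\vartheta|=1$. Apply (4) to a countable dense set of points $y$. For $\mu$-almost every $x$ we obtain $\langle\vartheta(x),x-y\rangle\ge0$ for all $y\in\Omega$. This is impossible at an interior point $x$, so $\mu=0$.

Thus (4) holds pointwise almost everywhere, simultaneously for all $y$. Letting $y$ range over a small ball around $x$ shows that $\partial_u^2A$ is locally bounded. By polarization, $A\in W^{2,\infty}_{\rm loc}$, so $A'$ exists and is locally Lipschitz. Using a countable dense set of vectors $u$ gives (3). Taking $y=x$ gives $q_x\ge0$ almost everywhere, and hence everywhere. $\square$

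In a Banach space, let $x\in\Omega$ and let $F$ be a finite-dimensional subspace. Then $v\mapsto A(x+v)|_F$ belongs to $\mathcal V((\Omega-x)\cap F)$. Therefore every $A\in\mathcal V(\Omega)$ is monotone and hemicontinuous, and
$$q_x(u)=q_x^A(u):=\frac{d}{ds}\langle A(x+su),u\rangle\Big|_{s=0}$$
is a nonnegative quadratic form on $E$.

Inequality (3) resembles the compatibility conditions of Nesterov and Nemirovskii [11], and (5) below is an analogue of the long-step Hessian estimate in [4] and [6, Proposition 3.2]. Our main tool is (6), whose right-hand side is small when $q_x(w)$ is small.

**Lemma 6.** *Let $A\in\mathcal V(\Omega)$, let $x,x+w\in\Omega$, and put $\pi=\pi_x(w)$. Then, for every $u\in E$,*
$$\sqrt{q_{x+w}(w)}\le\frac{\sqrt{q_x(w)}}{1-\pi},\tag{5}$$
$$\left|\sqrt{q_{x+w}(u)}-\sqrt{q_x(u)}\right|\le\frac{|u|_x\sqrt{q_x(w)}}{1-\pi}.\tag{6}$$

*Proof.* We may assume that $E=\mathbb R^n$ and $w\ne0$. Both sides of each inequality are continuous in $x$. By Fubini's theorem, we may therefore assume that $A'$ is differentiable and (3) holds at $x_s=x+sw$ for almost every $s\in[0,1]$.

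The point $y=x+w/\pi$ lies in $\overline\Omega$. For $k(s)=q_{x_s}(w)$, inequality (3) gives $(1/\pi-s)k'(s)\le2k(s)$. Hence $(1-\pi s)^2k(s)$ is nonincreasing, and
$$\sqrt{q_{x_s}(w)}\le\frac{\sqrt{q_x(w)}}{1-\pi s}.\tag{7}$$
This proves (5).

By (3), $|\langle A''(x_s)[v,v],u\rangle|\le2|u|_{x_s}q_{x_s}(v)$ for every $v$. Apply this to $v=tw\pm u/t$, subtract, and minimize over $t>0$. We obtain
$$\left|\frac d{ds}q_{x_s}(u)\right|=|\langle A''(x_s)[w,u],u\rangle|\le2|u|_{x_s}\sqrt{q_{x_s}(w)\,q_{x_s}(u)}.$$
Since $x_s=(1-\pi s)x+\pi sy$, convexity of $\Omega$ gives $|u|_{x_s}\le|u|_x/(1-\pi s)$. Together with (7), this yields, for $\varepsilon>0$,
$$\left|\frac d{ds}\sqrt{q_{x_s}(u)+\varepsilon}\right|\le\frac{|u|_x\sqrt{q_x(w)}}{(1-\pi s)^2}.$$
Integrate over $[0,1]$ and let $\varepsilon\to0$. $\square$

**Lemma 7.** *Let $A\in\mathcal V(\Omega)$ and $x_0\in\Omega$. There are $r,C>0$ such that*
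$$r\|Ax\|\le h_{x_0}(x)+C,\quad\forall x\in\Omega.\tag{8}$$
*Consider the statements:*

(a) *$A$ is onto $E^*$;*

(b) *$h_{x_0}(x)\to+\infty$ whenever $x\in\Omega$ tends in norm to a point of $\partial\Omega$;*

(c) *the graph of $A$ is maximal monotone in $E\times E^*$.*

*Then* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *If $E$ is reflexive, the three statements are equivalent.*

*Proof.* By Lemma 2, $A$ is bounded on a closed ball of some radius $r$ around $x_0$. Taking the supremum over $\|v\|\le r$ in
$$\langle Ax,v\rangle\le h_{x_0}(x)-\langle A(x_0+v),x-x_0-v\rangle,$$
which holds by monotonicity, gives (8).

Suppose that (b) fails. By (8), there are $x_k\to\bar x\in\partial\Omega$ with $\{Ax_k\}$ bounded. A weak* cluster point $a$ of this sequence satisfies $\langle Ax-a,x-\bar x\rangle\ge0$ on $\Omega$. Choose $x^*$ with $\langle x^*,x-\bar x\rangle<0$ on $\Omega$. Then $a+x^*$ is not in the range of $A$, so (a) fails.

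Assume (b), and let $(\bar x,a)$ be monotonically related to the graph of $A$. If $\bar x\notin\Omega$, then $h_{x_0}(x)\le\langle a,x-x_0\rangle$ for all $x\in[x_0,\bar x]\cap\Omega$, which contradicts (b). So $\bar x\in\Omega$, and hemicontinuity gives $a=A\bar x$. This proves (c).

In a reflexive space, (c) implies (a) by Lemma 2. $\square$

We now determine which reflexive spaces contain an admissible set. Two-sided quadratic estimates are a familiar route to Hilbert structure; see, for example, [12, Theorem 3.5] for the duality mapping. Here the upper estimate comes from (2).

**Theorem 8.** *For a Banach space $E$, the following are equivalent:*

(i) *$E$ is isomorphic to a Hilbert space;*

(ii) *for some $\Omega\subset E$ and some $p>1$, the class $\mathcal V(\Omega)$ contains a $p$-monotone mapping.*

*If $E$ is reflexive, they are also equivalent to:*

(iii) *$E$ contains an admissible set.*

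*Proof.* The mapping of Example 1(ii) is onto and $2$-monotone. Hence (i) implies (ii) and (iii).

Conversely, let $A\in\mathcal V(\Omega)$ and $x\in\Omega$. Choose $r>0$ so that the closed ball of radius $2r$ around $x$ lies in $\Omega$ and $A$ is bounded on it. Let $\|w\|=r$ and $0<s\le1$. Both $\pi_x(sw)$ and $\pi_{x+sw}(-sw)$ are at most $1/2$. By (5), $q_x(w)/4\le q_{x+sw}(w)\le4q_x(w)$. Integrating in $s$, we get
$$\tfrac14q_x(w)\le\langle A(x+w)-Ax,w\rangle\le4q_x(w).\tag{9}$$
In particular, $q_x\le C\|\cdot\|^2$. It therefore suffices to find one $x$ with $\inf_{\|w\|=r}q_x(w)>0$, since $\sqrt{q_x}$ is then an equivalent Hilbert norm. If $A$ is $p$-monotone, this follows at once from (9).

Now let $E$ be reflexive and $A$ onto. Fix $x_0\in\Omega$ and extend $h_{x_0}$ by $+\infty$ outside $\Omega$. It is convex and locally bounded on $\Omega$, hence continuous there. By Lemma 7 it is lower semicontinuous on $E$ and bounded below. Let $x\in\Omega$ be the minimizer given by Lemma 3, choose $r$ as above, and set
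$$\Delta_y(w)=h_y(x+w)+h_y(x-w)-2h_y(x).$$
Since minimizing sequences converge to $x$, we have $\inf_{\|w\|=r}\Delta_{x_0}(w)>0$.

The function $y\mapsto\Delta_y(w)$ is affine and nonnegative on $\Omega$. Write $x=tx_0+(1-t)y$ with $y\in\Omega$ and $0<t<1$. By (9),
$$t\Delta_{x_0}(w)\le\Delta_x(w)=\langle A(x+w)-A(x-w),w\rangle\le8q_x(w).$$
This is the required lower bound. $\square$

We turn to finite dimensions. The next proof parametrizes supporting hyperplanes by projecting from an enclosing sphere, a device used by Dudley [13] for polyhedral approximation.

**Theorem 9.** *If $n\le3$, every nonempty bounded open convex set $\Omega\subset\mathbb R^n$ is admissible.*

*Proof.* Let $\Sigma$ be the boundary of an open ball containing $\overline\Omega$, with surface measure $\sigma$ (counting measure if $n=1$). Let $P$ be the metric projection onto $\overline\Omega$. Define
$$\ell_\xi(x)=\langle\xi-P\xi,P\xi-x\rangle,\qquad Ax=\int_\Sigma\frac{\xi-P\xi}{\ell_\xi(x)}\,d\sigma(\xi).$$
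For $\xi\in\Sigma$ and $x\in\Omega$ we have $\ell_\xi(x)\ge\operatorname{dist}(\Sigma,\Omega)\operatorname{dist}(x,\partial\Omega)>0$. So $A$ is well defined, and
$$h_y(x)=\int_\Sigma\left(\frac{\ell_\xi(y)}{\ell_\xi(x)}-1\right)d\sigma(\xi)$$
is convex in $x$.

Let $\bar x\in\partial\Omega$. An outward normal ray at $\bar x$ meets $\Sigma$ in a point $\xi_0$ with $P\xi_0=\bar x$. Since $\langle a,b\rangle\le|a+b|^2/4$,
$$\ell_\xi(\bar x)\le\ell_\xi(\bar x)+\ell_{\xi_0}(P\xi)=\langle(\xi-P\xi)-(\xi_0-\bar x),P\xi-\bar x\rangle\le\tfrac14|\xi-\xi_0|^2.$$
As $\Sigma$ has dimension at most two, $\int_\Sigma|\xi-\xi_0|^{-2}\,d\sigma=+\infty$. By Fatou's lemma, $h_y(x)\to+\infty$ as $x\to\bar x$. Lemma 7 shows that $A$ is onto. $\square$

**Theorem 10.** *For every $n$, every strongly convex set $\Omega\subset\mathbb R^n$ of class $C^{1,1}$ is admissible.*

*Proof.* Write $\Omega=\{\rho<0\}$, where $aI\le\rho''\le bI$ almost everywhere on the $2$-neighborhood of $\Omega$ and $a>0$. For $0<s\le1$, let $\rho_s$ be the convolution of $\rho$ with a standard even mollifier supported in the ball of radius $s$. On $\Omega$,
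$$aI\le\rho_s''\le bI,\qquad\|\rho_s'''\|\le C/s,\qquad\rho\le\rho_s\le\rho+bs^2/2.$$
Put $d=-\rho$ and $D_s=bs^2-\rho_s$, so that
$$d+bs^2/2\le D_s\le d+bs^2.\tag{10}$$
Define
$$Bx=\int_0^1\frac{\nabla\rho_s(x)}{D_s(x)}\,s\,ds.$$
We show that adding a multiple of the identity to $B$ gives a member of $\mathcal V(\Omega)$.

Fix $y\in\Omega$ and put
$$N_s(x)=D_s(y)+\bigl[\rho_s(y)-\rho_s(x)-\langle\nabla\rho_s(x),y-x\rangle\bigr]>0.$$
Then
$$\langle Bx,x-y\rangle=\int_0^1\left(\frac{N_s(x)}{D_s(x)}-1\right)s\,ds.\tag{11}$$
Fix $x$ and a unit vector $u$. Write $v=y-x$, $r=|v|$, and $G=\rho_s''(x)$, and let primes on $N_s,D_s$ denote derivatives in the direction $u$. The constants below do not depend on $x,y,u,s$. We have
$$N_s'=-G[u,v],\qquad N_s''\ge G[u,u]-Cr/s,\qquad D_s''=-G[u,u].$$

Strong convexity gives $N_s\ge ar^2/2$. Taylor's formula then gives
$$G[v,v]\le2N_s+Cr^3/s\le2N_s(1+Cr/s).$$
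By the Cauchy–Schwarz inequality for $G$, it follows that $N_s''-(N_s')^2/(2N_s)\ge-Cr/s$. Completing the square in $D_s'$, we obtain
$$\begin{aligned}
\left(\frac{N_s}{D_s}\right)''&=\frac{N_s''}{D_s}-\frac{2N_s'D_s'}{D_s^2}+\frac{2N_s(D_s')^2}{D_s^3}+\frac{N_sG[u,u]}{D_s^2}\\
&\ge\frac1{D_s}\left(N_s''-\frac{(N_s')^2}{2N_s}\right)+\frac{N_sG[u,u]}{D_s^2}
\ge-\frac{Cr}{sD_s}+\frac{cr^2}{D_s^2}.
\end{aligned}$$
With $X_s=sr/D_s(x)$, this gives
$$s\left(\frac{N_s}{D_s}\right)''\ge\frac{cX_s^2-CX_s}{s}\ge-\frac Cs\,X_s\mathbf 1_{\{X_s\le C/c\}}.\tag{12}$$

By (10), $X_s$ is comparable to $sr/d(x)$ when $s^2\le d(x)$, and to $r/s$ when $s^2\ge d(x)$. If $Y_s$ is a nonnegative multiple of $s$ or of $1/s$, then $\int_0^\infty Y_s\mathbf 1_{\{Y_s\le L\}}\,ds/s\le L$ for every $L>0$. Hence the integral of (12) over $(0,1]$ is at least $-C_1$, with $C_1$ independent of $x,y,u$.

We may differentiate (11) twice under the integral, because the derivatives of $N_s/D_s$ up to order two are $O(1/s)$ locally uniformly in $\Omega$. Thus $A=B+C_1I$ belongs to $\mathcal V(\Omega)$.

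Finally, (10) and (11) give
$$\langle Bx,x-y\rangle\ge d(y)\int_0^1\frac{s\,ds}{d(x)+bs^2}-\frac12,$$
which tends to $+\infty$ as $x\to\partial\Omega$. By Lemma 7, $A$ is onto. $\square$

For the counterexample we need a self-similar convex function whose Lipschitz constant in the maximum norm does not depend on the dimension. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

**Lemma 11.** *Let $m\ge2$, $0<\beta<1$, and $0<\lambda\le1/8$. Assume that $\theta:=\lambda^\beta\le1/4$, and put $\tau=\lambda\theta$. There is a function $\psi:\mathbb R^m\to\mathbb R$ such that*

(i) *$\psi$ is strongly convex on every ball and $\nabla\psi$ is $\beta$-Hölder;*

(ii) *$\psi$ is $\frac32$-Lipschitz for $\|\cdot\|_\infty$, and $\psi(0)\le-1$;*

(iii) *$\psi(e_i+\lambda z)=\lambda z_i+\tau\psi(z)$ whenever $\|z\|_\infty\le2$ and $1\le i\le m$.*

*Proof.* Lipschitz constants refer to $\|\cdot\|_\infty$. Put $\delta=\tau/2\le1/64$ and $R=2\sqrt m$. Choose a convex $\delta$-Lipschitz function $g\in C^2(\mathbb R^m)$ that vanishes for $|z|\le R$ and whose Hessian is bounded, and positive definite for $|z|>R$. A small multiple of $\chi(|z|)$ will do, where $\chi\in C^2$ vanishes on $[0,R]$ and $\chi''$ is positive, bounded, and integrable on $(R,\infty)$.

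Define
$$T\psi(z)=M_\delta(a_1(z),\dots,a_m(z))+g(z),\qquad a_i(z)=z_i-1+\tau\psi\!\left(\frac{z-e_i}\lambda\right).\tag{13}$$
On continuous functions of at most linear growth, with the norm $\sup_z|\psi(z)|/(1+\|z\|_\infty)$, the map $T$ has Lipschitz constant at most $2\theta<1$. Let $\psi_0$ be a positive multiple of $\sqrt{1+|z|^2}$ that is $\delta$-Lipschitz. The iterates $\psi_k=T^k\psi_0$ are convex and of class $C^2$. They converge locally uniformly to a fixed point $\psi$.

Write $z^{(i)}=(z-e_i)/\lambda$. Differentiating (13) gives
$$\nabla\psi_{k+1}(z)=\sum_i p_i(z)\bigl(e_i+\theta\nabla\psi_k(z^{(i)})\bigr)+\nabla g(z),\tag{14}$$
$$\psi_{k+1}''(z)\ge\frac\theta\lambda\sum_i p_i(z)\psi_k''(z^{(i)})+g''(z).\tag{15}$$
Here the weights $p_i(z)$, which depend on $k$, are the partial derivatives of $M_\delta$. They are nonnegative and have sum $1$. By induction from (14),
$$\|\nabla\psi_k\|_1\le\tfrac32,\qquad\partial_j\psi_k\ge-2\delta\quad(1\le j\le m).\tag{16}$$

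*Proof of* (i). By (16), the weights $p_i$ are Lipschitz uniformly in $k$. Let
$$\omega(r)=\sup\{\|\nabla\psi_k(z)-\nabla\psi_k(z')\|_1:k\ge0,\ \|z-z'\|_\infty\le r\}.$$
Then $\omega\le3$, and (14) gives $\omega(r)\le Cr+\theta\,\omega(r/\lambda)$. Since $\lambda<\theta$, iteration yields $\omega(\lambda^j)\le C\theta^j=C\lambda^{j\beta}$. By the Arzelà–Ascoli theorem, $\psi$ is differentiable with $\beta$-Hölder gradient.

Fix any $R_1>R$ and put $R_2=(R_1+1)/\lambda$. Choose $\mu>0$ such that $\psi_0''\ge\mu I$ for $|z|\le R_2$ and $g''\ge\mu I$ for $R_1\le|z|\le R_2$. If $|z|\le R_1$, then $|z^{(i)}|\le R_2$. So (15) gives, by induction, $\psi_k''\ge\mu I$ for $|z|\le R_2$. Hence $\psi$ is strongly convex on this ball.

*Proof of* (ii). The Lipschitz bound follows from (16). Also by (16), $\psi(-e_i/\lambda)\le\psi(0)+2\delta/\lambda$. Therefore
$$\psi(0)=T\psi(0)\le-1+\tau\psi(0)+2\delta\theta+\delta\le-1+\tau\psi(0)+\tau,$$
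so $\psi(0)\le-1$.

*Proof of* (iii). Let $\|z\|_\infty\le2$ and $Z=e_i+\lambda z$. Then $g(Z)=0$ and $a_i(Z)=\lambda z_i+\tau\psi(z)$. For $j\ne i$, the Lipschitz bound gives $a_j(Z)\le\lambda z_j-1+\tau\psi(z)+\frac32\theta$. Thus
$$a_i(Z)-a_j(Z)\ge1-4\lambda-\tfrac32\theta\ge\tfrac18\ge2\delta.$$
By Lemma 4, $\psi(Z)=a_i(Z)$. $\square$

We can now prove the main result.

**Theorem 12.** *For every $\beta\in(0,1)$ there is $n_\beta$ such that, for every $n\ge n_\beta$, there is a bounded, centrally symmetric, strongly convex open set $\Omega\subset\mathbb R^n$ of class $C^{1,\beta}$ with the following property. Every $A\in\mathcal V(\Omega)$ is bounded on some segment $(\bar x,x_0]$ with $\bar x\in\partial\Omega$ and $x_0\in\Omega$.*

*In particular, no $A\in\mathcal V(\Omega)$ is surjective or maximal monotone. For $\beta\le2/5$ one may take $n_\beta=2\cdot10^5$.*

*Proof.* Let $m=n-1$. Choose $\lambda$ so small that Lemma 11 applies and $\frac54\lambda<\lambda^{(1+\beta)/2}=\sqrt\tau$. This is possible because $\beta<1$. For all sufficiently large $m$,
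$$\gamma:=\frac54\lambda+\frac5{\theta\sqrt m}<\sqrt\tau.\tag{17}$$
For the numerical statement, take $\lambda=1/25$ and $\theta=1/4$. The corresponding exponent is $\log4/\log25>2/5$, and (17) holds for $m>160000$.

*Step 1: a self-similar set.* Write points of $\mathbb R^n$ as $x=(z,t)\in\mathbb R^m\times\mathbb R$. With $\psi$ from Lemma 11, put
$$H(z,t)=t-\psi(z),\qquad\Omega_0=\{(z,t):\|z\|_\infty<2,\ \psi(z)<t<2\}.$$
For $1\le i\le m$, define
$$w_i=(e_i,0),\qquad L_i(z,t)=(\lambda z,\lambda z_i+\tau t),\qquad S_ix=w_i+L_ix.$$
By Lemma 11(iii), $H(S_ix)=\tau H(x)$ when $\|z\|_\infty\le2$. Since $\lambda\le1/8$ and $\tau\le1/32$, it follows that $S_i\Omega_0\subset\Omega_0$. Likewise $S_i\Gamma\subset\Gamma$ for the nonempty compact set
$$\Gamma=\{(z,\psi(z)):\|z\|_\infty\le\tfrac32,\ \psi(z)\le\tfrac12\}\subset\partial\Omega_0.$$

By Lemma 11(ii), $\Omega_0$ contains every $u$ with $\|u\|_\infty<2/5$. Moreover, $H(w_i)=\tau H(0)\ge\tau$, so $sw_i\in\Omega_0$ for $1\le s<1+2\tau/3$. Taking gauges with respect to $\Omega_0$, we get
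$$|u|_0\le\tfrac52\|u\|_\infty,\qquad\frac1{1-\pi_0(w_i)}\le1+\frac3{2\tau}\le\frac8{5\tau},\qquad\|L_iu\|_\infty\le\tfrac54\lambda\|u\|_\infty.\tag{18}$$
None of these bounds depends on $m$.

*Step 2: decay at one scale.* For $B\in\mathcal V(\Omega_0)$, set
$$\nu(B)=\max_{\|u\|_\infty\le1}\sqrt{q_0^B(u)},\qquad B^{(i)}x=L_i^{\mathsf T}B(S_ix).$$
Since $\langle B^{(i)}x,x-y\rangle=\langle B(S_ix),S_ix-S_iy\rangle$, we have $B^{(i)}\in\mathcal V(\Omega_0)$. We claim that
$$\nu(B^{(i)})\le\gamma\,\nu(B)\quad\text{for some }i.\tag{19}$$

Each vector $\sum_i\pm w_i$ has maximum norm $1$. Averaging $q_0^B$ over all choices of signs gives $\sum_iq_0^B(w_i)\le\nu(B)^2$. Choose $i$ with $\sqrt{q_0^B(w_i)}\le\nu(B)/\sqrt m$. For $\|u\|_\infty\le1$, inequalities (6) and (18) give
$$\sqrt{q_0^{B^{(i)}}(u)}=\sqrt{q^B_{w_i}(L_iu)}\le\frac54\lambda\left(1+\frac52\cdot\frac8{5\tau}\cdot\frac1{\sqrt m}\right)\nu(B)=\gamma\,\nu(B).$$
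This proves (19).

*Step 3: the boundary point.* Let $A\in\mathcal V(\Omega_0)$ and put $A_0=A$. Using (19), choose indices $i_1,i_2,\dots$ such that the mappings $A_k=A_{k-1}^{(i_k)}$ satisfy $\nu(A_k)\le\gamma^k\nu(A)$. Put $\Phi_k=S_{i_1}\circ\dots\circ S_{i_k}$. The compact sets $\Phi_k\Gamma$ decrease, so they have a common point $\bar x\in\Gamma$. Write $\bar x=\Phi_k\bar x_k$ with $\bar x_k\in\Gamma$.

Let $e=(0,1)$. The set $\Gamma+[\tau,1]e$ is a compact subset of $\Omega_0$. By (6), applied at the origin, there is $C_0$ such that
$$q_x^B(e)\le C_0\,\nu(B)^2,\quad\forall x\in\Gamma+[\tau,1]e,\ B\in\mathcal V(\Omega_0).$$
Since $L_ie=\tau e$, we have $\Phi_k(\bar x_k+se)=\bar x+s\tau^ke$. Hence, for $\tau\le s\le1$,
$$\tau^{2k}q^A_{\bar x+s\tau^ke}(e)=q^{A_k}_{\bar x_k+se}(e)\le C_0\gamma^{2k}\nu(A)^2.$$
Summing over the intervals $[\tau^{k+1},\tau^k]$ and using (17), we obtain
$$\int_0^1q^A_{\bar x+se}(e)\,ds\le C_0\,\nu(A)^2\sum_{k\ge0}\left(\frac{\gamma^2}\tau\right)^k<\infty.$$
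The integrand is the derivative of $s\mapsto\langle A(\bar x+se),e\rangle$, so this function is bounded on $(0,1]$. Put $x_0=\bar x+e$. Then $h_{x_0}$ is bounded on $(\bar x,x_0]$, and by (8) so is $A$.

*Step 4: completing the boundary.* Members of $\mathcal V(\Omega)$ restrict to members of $\mathcal V(\Omega_0)$ whenever $\Omega\supset\Omega_0$. It therefore remains to find a set $\Omega\supset\Omega_0$ of the required kind with $\Gamma\subset\partial\Omega$.

The function $\rho_1=\exp(-H)-1$ has a locally $\beta$-Hölder gradient. It is also strongly convex on every ball. Indeed, for $x=(z,t)$ and $x'=(z',t')$ in a ball, the strong convexity of $\psi$ and of the exponential gives
$$\rho_1(x')-\rho_1(x)-\langle\nabla\rho_1(x),x'-x\rangle\ge c\bigl(|z'-z|^2+|H(x')-H(x)|^2\bigr),$$
while $|t'-t|\le|H(x')-H(x)|+\frac32|z'-z|$.

Let $4\varepsilon$ be the minimum of $\exp(-H)$ on $\overline{\Omega_0}$. For $b,R>0$, put
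$$\rho_2(x)=\rho_1(2be-x),\qquad\rho_3(x)=|x-be|^2-R^2,\qquad\rho=M_\varepsilon(\rho_1,\rho_2,\rho_3).$$
Choose first $b$ and then $R$ so large that $\rho_2,\rho_3\le2\varepsilon-1$ on $\overline{\Omega_0}$. By Lemma 4, $\rho=\rho_1$ there.

The function $M_\varepsilon$ is smooth, convex, and nondecreasing in each argument, and it commutes with adding the same number to all arguments. Hence, on every ball, $\rho$ is strongly convex and has a $\beta$-Hölder gradient. The set $\Omega=\{\rho<0\}$ is bounded because $\rho\ge\rho_3$, and it is symmetric about $be$. Finally, $\rho<0$ on $\Omega_0$ and $\rho=0$ on $\Gamma$, as required.

The assertion about surjectivity and maximality follows from Lemma 7. $\square$

**Corollary 13.** *Every Banach space of dimension at least $2\cdot10^5$, including every infinite-dimensional Hilbert space, contains a nonempty bounded open convex set that is not admissible.*

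*Proof.* Write $E=\mathbb R^n\oplus Z$ with $n=2\cdot10^5$ and $Z$ closed. Let $\Omega'$ be the product of the set $\Omega$ of Theorem 12 with the open unit ball of $Z$. Given $A\in\mathcal V(\Omega')$, apply Theorem 12 to $x\mapsto Ax|_{\mathbb R^n}$ on $\Omega$. Then $h_{x_0}$ is bounded on a segment ending at $\partial\Omega'$, so $A$ is not onto by Lemma 7. $\square$

Following [6], a logarithmically homogeneous barrier for a regular convex cone $\mathcal K$ is a closed convex $C^3$ function $F$ with domain $\operatorname{int}\mathcal K$ that satisfies $F(tx)=F(x)-\vartheta\log t$ for a constant $\vartheta$. It has negative curvature if $x\mapsto\langle\nabla F(x),y\rangle$ is concave for every $y\in\mathcal K$.

**Corollary 14.** *Let $\Omega$ be as in Theorem 12.*

(i) *The closed cone over $\Omega$ has no logarithmically homogeneous barrier with negative curvature, even if self-concordance is not required.*

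(ii) *There is no differentiable convex $F:\Omega\to\mathbb R$ such that $|\nabla F|\to\infty$ at $\partial\Omega$ and the Bregman distance $D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$ is convex in $x$ for every $y\in\Omega$.*

*Proof.* In (i), homogeneity gives $\langle\nabla F(x),x-y\rangle=-\vartheta-\langle\nabla F(x),y\rangle$. So the gradient of the restriction of $F$ to $\{1\}\times\Omega$ belongs to $\mathcal V(\Omega)$. By Theorem 12, $F$ is bounded on a segment ending at the boundary. This is impossible for a closed function with open domain.

In (ii), $\langle\nabla F(x),x-y\rangle=D_F(y,x)+F(x)-F(y)$ would be convex in $x$. So $\nabla F\in\mathcal V(\Omega)$, which again contradicts Theorem 12. $\square$

*Remark 15.* Theorems 10 and 12 show that $\beta=1$ is the only exponent in $(0,1]$ for which strong convexity and $C^{1,\beta}$ regularity guarantee admissibility in all finite dimensions. We have not determined the least dimension containing a nonadmissible set. It lies between $4$ and $2\cdot10^5$, and the upper bound has not been optimized. All our results concern $\eta(y,x)=y-x$; we make no claim for the more general $\eta$ allowed in [1].
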